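# TIGHT STREAMING BOUNDS FOR $\ell_p$ FLOWS AND MAXIMUM FLOW

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine, up to logarithmic factors, the memory needed to $(1\pm\varepsilon)$-approximate the cost of an $\ell_p$ flow in one pass over the edges of an undirected $n$-vertex graph. Until it reaches the trivial bound $n^2$, the answer is

$$\frac{n}{\varepsilon^{1/(p-1)}}\quad(1<p<2),\qquad \frac{np}{\varepsilon}\quad(2\le p\le 1/\varepsilon),\qquad \frac{n}{\varepsilon^2}\quad(1/\varepsilon\le p\le\infty).$$

This settles the one-pass case of a question of Chakrabarti, Jiang, Woodruff and Yasuda. For fixed $p<2$, their bound of $\tilde O(n^{q/2}/\varepsilon^2)$, where $q=p/(p-1)$, becomes nearly linear in $n$. For fixed finite $p>2$, their bound of $\tilde O(n/\varepsilon^2)$ becomes $\tilde O(n/\varepsilon)$.

For $p=\infty$, we show that estimating just the *value* of the maximum flow between two vertices known in advance takes $\tilde\Omega(n/\varepsilon^2)$ bits. Cut sparsifiers are therefore optimal for minimum $s$–$t$ cut, although global minimum cut needs only $\tilde O(n/\varepsilon)$ bits. We also show that outputting a $\beta$-approximate flow in a graph with $m$ edges takes $\tilde\Theta(n+m/\beta^q)$ bits.

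## 1 INTRODUCTION

Let $G$ be an undirected graph with $n$ vertices, $m$ edges, incidence matrix $A\in\mathbb R^{n\times m}$ and capacities $C=\mathrm{diag}(c_e)$. The cost of routing a demand vector $b$ as an *$\ell_p$ flow* is

$$\mathrm{cost}_p(G,b):=\min_{Af=b}\|C^{-1}f\|_p. \tag{1}$$

For a unit demand from $s$ to $t$, this is a shortest path distance when $p=1$, the square root of an effective resistance when $p=2$, and the reciprocal of the maximum flow value when $p=\infty$. Throughout, $q=p/(p-1)$. We study problem (1) in the following model.

**Definition 1.1** (Edge insertion stream). The vertex set is known. The $m\le\mathrm{poly}(n)$ edges, each with its capacity, and a feasible demand $b$ arrive in an arbitrary order fixed in advance. Capacities and demands are integers bounded by $\mathrm{poly}(n)$. An algorithm reads the stream once and must succeed with probability at least $2/3$.

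Chakrabarti et al. (2025) began the study of (1) in streams for general $p$. Using online Lewis weights, they estimate the cost from $\tilde O(n/\varepsilon^2)$ edges when $p\ge2$, and from $\tilde O(n^{q/2}/\varepsilon^2)$ edges when $p<2$. The second bound saves nothing once $p\le4/3$, and the offline sparsifiers of Kalman & Krauthgamer (2021) stop at the same point. Question 1.6 of Chakrabarti et al. asks for the true space complexity on graphs.

Two cases were understood. For $p=1$, accurate distance estimates need $\Omega(n^2)$ bits (Feigenbaum et al., 2008). For $p=2$, the answer is $\tilde\Theta(n/\varepsilon)$ (Ding et al., 2025), building on Andoni et al. (2016), Jambulapati & Sidford (2018) and Chu et al. (2018).

For maximum flow, cut sparsifiers give $\tilde O(n/\varepsilon^2)$ bits (Ahn & Guha, 2009). That many bits are needed to preserve *all* cuts (Andoni et al., 2016; Carlson et al., 2019). A single optimum can be cheaper, however: global minimum cut takes $\tilde\Theta(n/\varepsilon)$ bits (Ding et al., 2025), even with deletions (Liu et al., 2026). We know of no earlier randomized lower bound beyond $n/\varepsilon$, up to logarithms, for estimating (1) on graphs at any $p>1$.

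### 1.1 OUR CONTRIBUTIONS

We assume that $n$ is large and that $1/\mathrm{poly}(n)\le\varepsilon\le\varepsilon_0$ for a small constant $\varepsilon_0$. Tildes hide powers of $\log n$. High probability means $1-n^{-c}$ for any desired constant $c$. An exponent $p<2$ is regarded as fixed, so constants and powers of logarithms may depend on it. For $p\ge2$, the constants in Theorems 1–3 are absolute, and $p$ may vary with $n$ and $\varepsilon$.

#### 1.1.1 ESTIMATING THE COST OF A FLOW

Define

$$D(p,\varepsilon):=\begin{cases}\varepsilon^{-1/(p-1)},&1<p<2,\\ \min\{p/\varepsilon,\ 1/\varepsilon^2\},&2\le p\le\infty.\end{cases}$$

Our main result is that the space complexity of estimating (1) is $\tilde\Theta(n\cdot\min\{n,D(p,\varepsilon)\})$. We state the algorithm first.

**Theorem 1.** *Let $p\in(1,\infty]$. A one-pass algorithm using $\tilde O(n\cdot\min\{n,D(p,\varepsilon)\})$ bits computes a reweighted subgraph $H$ of $G$ such that, for each fixed feasible $b$, with high probability*
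$$\mathrm{cost}_p(H,b)=(1\pm\varepsilon)\,\mathrm{cost}_p(G,b).$$

By a union bound, $H$ preserves the costs between all pairs of vertices. This improves the flow metric sparsifiers of Kalman & Krauthgamer (2021) for every fixed $p\in(1,\infty)$ other than $2$.

The saving comes from the smoothness of the $\ell_p$ norm. After edges are sampled, the old optimal flow routes a slightly wrong demand. We show that repairing it changes the cost only at higher order. Smoothness fails at $p=\infty$, and there no algorithm can make such a saving.

**Theorem 2.** *Any one-pass algorithm that $(1\pm\varepsilon)$-approximates the value of the undirected maximum $s$–$t$ flow, with $s$ and $t$ known in advance, uses*
$$\Omega\left(\min\left\{n^2,\ \frac{n}{\varepsilon^2\log^4(1/\varepsilon)}\right\}\right)$$
*bits. If $\varepsilon\ge n^{-1/4}$, then $\Omega(n\varepsilon^{-2}/\log^{10}(1/\varepsilon))$ bits are needed even on simple graphs with unit capacities.*

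The same method shows that Theorem 1 is tight throughout its range.

**Theorem 3.** *Let $p\in(1,\infty]$. Any one-pass algorithm that $(1\pm\varepsilon)$-approximates $\mathrm{cost}_p(G,e_s-e_t)$, with $s$ and $t$ known in advance, uses $\Omega\big(n\cdot\min\{n,\ D(p,\varepsilon)/\mathrm{poly}\log(1/\varepsilon)\}\big)$ bits.*

| Range of $p$ | Earlier upper bound | Space complexity | Reference |
|:-:|:-:|:-:|:-:|
| $1<p<2$ | $\tilde O(n^{q/2}/\varepsilon^2)$ | $\tilde\Theta(n/\varepsilon^{1/(p-1)})$ | Theorems 1, 3 |
| $p=2$ | $\tilde O(n/\varepsilon)$ | $\tilde\Theta(n/\varepsilon)$ | Ding et al. (2025) |
| $2<p\le1/\varepsilon$ | $\tilde O(n/\varepsilon^2)$ | $\tilde\Theta(np/\varepsilon)$ | Theorems 1, 3 |
| $1/\varepsilon\le p\le\infty$ | $\tilde O(n/\varepsilon^2)$ | $\tilde\Theta(n/\varepsilon^2)$ | Theorems 2, 3 |

Table 1: Bits needed to estimate the cost of an $\ell_p$ flow. Every entry is capped at $n^2$.

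#### 1.1.2 OUTPUTTING A GOOD FLOW

Chakrabarti et al. also consider returning a solution whose cost is at most $\beta$ times the optimum. Their algorithm for general matrices keeps $\tilde O(nm/\beta^q)$ columns, and loses a further factor $n^{1/p-1/2}$ in the approximation when $p<2$. On graphs, our tools give the optimal trade-off. Here a flow is reported by listing its edges, named by their endpoints, with their flow values.

**Theorem 4.** *Fix $p\in(1,\infty]$, and let $\beta\ge1$ and $n\le m\le n^2$. A one-pass algorithm using $\tilde O(n+m/\beta^q)$ bits stores a subgraph $G'$, with its original capacities, such that $\mathrm{cost}_p(G',b)\le\beta\,\mathrm{cost}_p(G,b)$ with high probability. Any one-pass algorithm that outputs a $\beta$-approximate flow uses $\Omega(n+m/\beta^q)$ bits.*

### 1.2 OPEN QUESTIONS

The multi-pass part of the question of Chakrabarti et al. is not resolved here.

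**Question 1.2.** *What is the optimal dependence on $\varepsilon$ with a fixed number $r\ge2$ of passes?*

Our lower bound for unit capacities spends vertices to simulate heavy edges, which limits its range.

**Question 1.3.** *How much space does the maximum $s$–$t$ flow value need on simple unit-capacity graphs when $1/n\ll\varepsilon\ll n^{-1/4}$?*

## 2 FLOW SKETCHES VIA CYCLE HALVING

This section proves Theorem 1. We describe graphs by their *weights* $w_e=c_e^q$. Let $a_e$ be the column of $A$ for the edge $e=uv$. For potentials $x\in\mathbb R^n$, put $\Delta_ex=\langle a_e,x\rangle=x_u-x_v$, and define the *energy* $\mathcal E_G(x)=\sum_ew_e|\Delta_ex|^q$. Strong duality (Chakrabarti et al., 2025, Lemma 2.1) states that

$$\mathrm{cost}_p(G,b)=\sup\{\langle b,x\rangle:\mathcal E_G(x)\le1\}. \tag{2}$$

Both sides are infinite if $b$ is infeasible. In particular, parallel edges may be merged by adding their weights. For $p<\infty$, substituting $f_e=w_e\psi_e$ in (1) gives

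$$\mathrm{cost}_p(G,b)^p=\min\Big\{\sum_ew_e|\psi_e|^p:\ \sum_ew_e\psi_ea_e=b\Big\}. \tag{3}$$

### 2.1 HALVING EXPANDERS

Our sampling step is the alternating cycle sampling of Chu et al. (2018). The use of exact degrees inside expanders to reduce variance goes back to Andoni et al. (2016). For $p=2$, Jambulapati & Sidford (2018) and Chu et al. exploit the fact that a spectral error affects the optimum only quadratically. Their arguments use the Laplacian pseudoinverse, while ours works directly with flows.

Let $\ell=\lceil2\log_2n\rceil+1$ and $\phi=1/(64\ell\log_2n)$, and let $d$ be an integer parameter. The volume of a vertex set is the sum of its weighted degrees. A graph has conductance at least $\phi$ if every set $S$ with at most half the total volume has boundary weight at least $\phi\,\mathrm{vol}(S)$.

**Definition 2.1** (Pieces and halving). A *piece* is a simple graph $F$ with minimum degree at least $d$ and conductance at least $\phi$, together with a partition of its edges into even cycles of length at most $\ell$. To *halve* $F$, give the edges of each cycle alternating signs $\sigma_e\in\{\pm1\}$, choosing between the two alternations uniformly and independently for each cycle. Then multiply the weight of each edge $e$ by $1+\sigma_e$.

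Halving removes half the edges and preserves all weighted degrees. The next two lemmas follow standard arguments and are proved in Section A.

**Lemma 2.2** (Finding pieces). *Every simple $n$-vertex graph with $N=16nd\ell$ edges contains vertex-disjoint pieces with at least $N/8$ edges in total. They can be found deterministically in $\tilde O(N)$ space.*

**Lemma 2.3** (Poincaré inequality). *Let $F$ be a weighted graph of conductance at least $\phi'$, and let $\mu$ be a degree-weighted median of $z$. Then $\sum_u\deg_F(u)|z_u-\mu|^q\le(q/\phi')^q\,\mathcal E_F(z)$.*

The following lemma is the core of the algorithm.

**Lemma 2.4** (Halving preserves the optimum). *Let $1<p<\infty$. There is $\Lambda=\mathrm{poly}\log n$ with the following property. Let $G$ be a weighted multigraph containing at most $\mathrm{poly}(n)$ specified edge-disjoint pieces, where all edges of a piece $F$ have the same weight $w_F$. Obtain $H$ by halving these pieces independently. Put*
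$$\eta=\Lambda p/d\quad(p\ge2),\qquad \eta=\Lambda/d^{\,p-1}\quad(p<2),$$
*and suppose $\eta\le1/2$. Then for each fixed feasible $b$, with high probability $\mathrm{cost}_p(H,b)=(1\pm\eta)\,\mathrm{cost}_p(G,b)$.*

*Proof.* We may assume $b\ne0$ and scale it so that $\mathrm{cost}_p(G,b)=1$. Let $x$ and $\psi$ be optimal in (2) and (3). Then $\sum_ew_e\psi_e\Delta_ex=\langle b,x\rangle=1$, so Hölder's inequality is tight and $\psi_e=\mathrm{sign}(\Delta_ex)|\Delta_ex|^{q-1}$. Define

$$\tau=\mathcal E_H(x)-1=\sum_Fw_F\sum_{e\in F}\sigma_e|\Delta_ex|^q,\qquad g^F=\sum_{e\in F}\sigma_e\psi_ea_e,\qquad g=\sum_Fw_Fg^F.$$

In $H$, the vector $\psi$ routes the demand $b+g$. Also $\langle g,x\rangle=\tau$. We will bound $\tau$ and $\gamma:=\mathrm{cost}_p(H,g)$. Below, $\deg_F$ and $\mathcal E_F$ refer to $F$ with unit weights.

*Step 1: halved pieces still expand.* Fix a piece $F$ and a set $S$ with at most half its volume. The change $\sum_{e\in\partial S}\sigma_e$ in the cut is a sum of independent signs, one per cycle, whose squared coefficients total at most $\ell|\partial S|$. By Hoeffding's inequality, the cut loses half its weight with probability at most
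$$\exp(-|\partial S|/(8\ell))\le\exp(-\phi d|S|/(8\ell)).$$
There are at most $n^j$ sets of size $j$, and $\eta\le1/2$ implies $d\ge\Lambda$. So with high probability every halved piece has conductance at least $\phi/2$.

*Step 2: the energy error.* Fix $F$, and let $y=x-\mu$, where $\mu$ is a degree-weighted median of $x$ on $F$. Put $Y=\sum_u|y_u|^q$ and $Z=\sum_u\deg_F(u)|y_u|^q$, summing over the vertices of $F$. Then $Y\le Z/d$, and Lemma 2.3 gives $Z\le(q/\phi)^q\mathcal E_F(x)$.

The signs at each vertex sum to zero, so
$$\sum_{e\in F}\sigma_e|\Delta_ex|^q=\sum_{e\in F}\sigma_er_e,\qquad r_{uv}:=|y_u-y_v|^q-|y_u|^q-|y_v|^q.$$
Name the endpoints of each edge so that $|y_u|\ge|y_v|$. The mean value theorem gives $|r_{uv}|\le q2^q|y_u|^{q-1}|y_v|$. Since $F$ is simple,
$$\sum_{uv\in F}|y_u|^q|y_v|^q\le Y^2\le Z^2/d^2,\qquad \sum_{uv\in F}|y_u|^{2q}\le YZ\le Z^2/d.$$

If $q\le2$, then $|y_u|^{2q-2}|y_v|^2\le|y_u|^q|y_v|^q$, so $\sum_er_e^2=O(Z^2/d^2)$.

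If $q>2$, write $|y_u|^{2q-2}|y_v|^2=(|y_u|^q|y_v|^q)^{2/q}(|y_u|^{2q})^{1-2/q}$. Hölder's inequality gives $\sum_er_e^2=O(Z^2d^{-1-2/q})$. Note that $\frac12+\frac1q\ge\frac1{q-1}=p-1$ in this case.

Now apply Hoeffding's inequality over the cycles of all pieces, and use $\sum_Fw_F\mathcal E_F(x)\le1$. With high probability,

$$|\tau|\le O(\sqrt{\ell\log n})\sum_Fw_F\Big(\sum_{e\in F}r_e^2\Big)^{1/2}\le\tilde O\big(d^{-\min\{1,\,p-1\}}\big). \tag{4}$$

*Step 3: the demand error.* A cycle has at most two edges at any vertex. By Hoeffding's inequality, with high probability all $F$ and $u$ satisfy $|g^F_u|\le O(\sqrt{\log n})(\sum_{e\in F,\,e\ni u}\psi_e^2)^{1/2}$. Comparing the $\ell_2$ and $\ell_p$ norms in dimension $\deg_F(u)$ yields

$$\deg_F(u)^{-1/q}|g_u^F|\le O(\sqrt{\log n})\,d^{-1/\max\{q,2\}}\Big(\sum_{e\in F,\,e\ni u}|\psi_e|^p\Big)^{1/p}. \tag{5}$$

Let $z$ be any vector, with degree-weighted median $\mu_F$ on $F$. The entries of each $g^F$ sum to zero, so $\langle g,z\rangle=\sum_{F,u}w_Fg_u^F(z_u-\mu_F)$. By Hölder's inequality,

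$$\langle g,z\rangle\le\Big(\sum_{F,u}w_F\big(\deg_F(u)^{-1/q}|g^F_u|\big)^p\Big)^{1/p}\Big(\sum_{F,u}w_F\deg_F(u)|z_u-\mu_F|^q\Big)^{1/q}.$$

Bound the first factor using (5) and $\sum_ew_e|\psi_e|^p=1$. By Step 1 and Lemma 2.3 applied to the halved pieces, the second factor is at most $(2q/\phi)\mathcal E_H(z)^{1/q}$. Thus (2) gives

$$\gamma\le\tilde O\big(d^{-1/\max\{q,2\}}\big). \tag{6}$$

*Step 4: repairing the flow.* For $\Lambda$ large enough, (4) gives $|\tau|\le1/2$. Testing (2) with a multiple of $x$ shows that $\mathrm{cost}_p(H,b)\ge(1+\tau)^{-1/q}$.

For the other direction, take norms and inner products of edge vectors with respect to the weights of $H$. Let $\chi$ route $g$ in $H$ with $\|\chi\|_p=\gamma$. Then $\psi-\chi$ routes $b$, and
$$\|\psi\|_p^p=1+\tau,\qquad \big\langle\mathrm{sign}(\psi)|\psi|^{p-1},\chi\big\rangle=\sum_ew_e^H\chi_e\Delta_ex=\langle g,x\rangle=\tau.$$

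If $p<2$, the map $a\mapsto\mathrm{sign}(a)|a|^{p-1}$ is $(p-1)$-Hölder with constant $2$. Integrating gives $|a-a'|^p\le|a|^p-p\,\mathrm{sign}(a)|a|^{p-1}a'+2|a'|^p$. Hence
$$\mathrm{cost}_p(H,b)^p\le1+\tau-p\tau+2\gamma^p.$$

If $p\ge2$, the second derivative of $\|\cdot\|_p^2$ at $v\ne0$ in direction $\chi$ is at most $2(p-1)\|v\|_p^{2-p}\langle|v|^{p-2},\chi^2\rangle$. By Hölder's inequality this is at most $2(p-1)\gamma^2$. Hence
$$\mathrm{cost}_p(H,b)^2\le(1+\tau)^{2/p}-2(1+\tau)^{2/p-1}\tau+(p-1)\gamma^2\le1+O(|\tau|)+p\gamma^2.$$

In both cases, (4) and (6) finish the proof, using $p/q=p-1$. $\square$

### 2.2 THE STREAMING ALGORITHM

We keep one buffer for each power of two, in the manner of quantile sketches (Karnin et al., 2016).

*Proof of Theorem 1.* For a suitable $p_0=O(\varepsilon^{-1}\log n)$, all $\ell_p$ norms with $p\ge p_0$ agree within a factor $1+\varepsilon$ in dimension $\mathrm{poly}(n)$. If $p>p_0$, we therefore run the algorithm with $p_0$. So assume $p\le p_0$.

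Scale all weights by $1/\varepsilon$ and round them to integers. Apart from the known scaling, this changes costs by a factor $1\pm O(\varepsilon)$. Split each arriving edge into parallel edges according to the binary expansion of its weight. An edge of weight $2^i$ is inserted into buffer $i$ by the following recursive rule.

1. If buffer $i$ holds a parallel edge, remove that edge and insert one of the two, with doubled weight, into buffer $i+1$.
2. Otherwise, add the edge to buffer $i$. If the buffer now holds $N=16nd\ell$ edges, remove the pieces given by Lemma 2.2 and halve them with fresh coins. Insert the surviving edges into buffer $i+1$.

The output $H$ is the union of the final buffers, scaled back. Both rules conserve total weight, so only $L=O(q\log n)$ buffers are used. Each is a simple graph, so the space is $\tilde O(n\min\{n,d\})$.

For the analysis, let $G_i$ consist of the final contents of the buffers below $i$, all edges ever inserted into buffer $i$, and the split input edges of weight above $2^i$. Up to scaling, $G_0$ is the rounded input and $G_L=H$.

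No buffer affects a lower one. Hence the coins of the buffers below $i$ determine both $G_i$ and all pieces ever removed from buffer $i$. These pieces are edge-disjoint in $G_i$. The graph $G_{i+1}$ arises by halving them independently and merging some parallel edges. So Lemma 2.4 applies, conditionally on the lower coins.

Choose $d$ so that $\eta\le\varepsilon/L$. This needs $d=\tilde O(D(p,\varepsilon))$. With high probability, the $L$ steps together change the cost by a factor $1\pm O(\varepsilon)$. Rescaling $\varepsilon$ completes the proof. $\square$

**Remark 2.5.** We have not optimized running time. The cost of $H$ can be approximated within the same space by searching over potentials with $O(\log n)$-bit entries in (2).

## 3 OUTPUTTING A GOOD FLOW IN OPTIMAL SPACE

To obtain a flow that is cheap under the original capacities, we limit how often an edge can be doubled.

*Proof of the upper bound in Theorem 4.* If $\beta<8$, store the graph. We may thus assume $8\le\beta\le8m$. If $p=\infty$, replace it by $\lceil\log_2m\rceil$. This loses a factor of at most $2$ and does not decrease $q$.

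Let $r=\lfloor q\log_2(\beta/8)\rfloor$. Round each weight down to a power of two, which raises costs by a factor of at most $2$. For each rounded weight, run a separate hierarchy of $r$ buffers as in Section 2.2. An edge that has been doubled $r$ times is stored permanently.

By conservation of weight within each hierarchy, at most $m/2^r=O(m/\beta^q)$ edges are stored permanently. Choose $d=\mathrm{poly}\log n$ so that $\eta\le1/(2r+2)$. The buffers then hold $\tilde O(n)$ edges.

Apply Lemma 2.4 to the $i$-th buffers of all hierarchies together, for each $i$ in turn. With high probability, the cost grows by a factor of at most $(1+\eta)^r\le2$. Each stored edge is a distinct input edge whose weight has grown by a factor of at most $2^r$. Restoring the original weights thus raises the cost by a factor of at most $2^{r/q}\le\beta/8$. The four factors multiply to at most $\beta$. $\square$

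## 4 LOWER BOUNDS

In Sections 4.1–4.4, $d$ is a sufficiently large power of two with $15d\le n$, and $o(1)$ refers to $d\to\infty$. We set
$$k=4\log_2d,\qquad h=\lfloor d/(16k)\rfloor.$$

### 4.1 HIDDEN PARITIES

We reduce from an indexed form of Boolean Hidden Hypermatching (Gavinsky et al., 2007; Verbin & Yu, 2011). Detecting its parities through a non-polynomial statistic is an idea used for Schatten norms by Li & Woodruff (2016).

**Definition 4.1** (Indexed hidden parities). Alice has independent uniform strings $Y_1,\dots,Y_N\in\{\pm1\}^d$. Bob has a uniform index $i$, uniformly random disjoint sets $T_1,\dots,T_h\subseteq[d]$ of size $k-1$, and the signs $\omega_j=\theta\prod_{v\in T_j}Y_{i,v}$. Here $\theta$ is a hidden uniform sign. Bob must guess $\theta$ after one message from Alice.

**Lemma 4.2.** *Guessing $\theta$ with probability at least $3/5$ requires $\Omega(Nd)$ bits.*

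Let $S_j=\omega_j+\sum_{v\in T_j}Y_{i,v}$. Given $\theta$, these variables are independent, and each is a sum of $k$ uniform signs conditioned to have product $\theta$. For uniform $\xi\in\{\pm1\}^k$ and a function $\Phi$, put $\widehat\Phi=\mathbf E[\Phi(\sum_a\xi_a)\prod_a\xi_a]$. Then

$$\mathbf E[\Phi(S_j)\mid\theta]=\mathbf E\,\Phi\Big(\sum_a\xi_a\Big)+\theta\,\widehat\Phi. \tag{7}$$

**Lemma 4.3.** *We have $|\widehat\Phi|=\Omega(k^{-1/2})$ for $\Phi(S)=|S|^r$ with fixed $r\in[1,2)$, and for $\Phi(S)=(|S|-1)_+^2$.*

Both lemmas are proved in Section B. The remaining task is to make a flow compute $\sum_j\Phi(S_j)$ while Alice packs $N=\Omega(n)$ strings into $n$ vertices.

### 4.2 FROM PARITIES TO FLOWS

We first show that Bob can prescribe three potentials using only two terminals.

**Lemma 4.4** (Pinning). *Suppose that a one-pass algorithm $(1\pm\varepsilon)$-approximates $\mathrm{cost}_p(\cdot,e_s-e_t)$ in $B$ bits. Let Alice hold a graph on at most $n/5$ vertices. Bob partitions its vertices into three possibly empty classes pinned to the potentials $+1,-1,0$, and some nonempty free classes. He may also add edges between classes. All weights lie in $[1,\mathrm{poly}(n)]$.*

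*Let $\mathcal E^*>0$ be the minimum energy of a potential that is constant on classes and respects the pins. Then a $B$-bit message lets Bob estimate $\mathcal E^*$ within a factor $1\pm O(\varepsilon)$ with probability $2/3$.*

*Proof.* Alice streams two disjoint copies of her graph and sends the memory state. Bob gives each class in each copy a hub. In the first copy, the classes $+1,-1,0$ have hubs $s,t,o$, where $o$ is a new vertex. In the second copy they have hubs $t,s,o$. Free classes get new hubs. Bob joins each of Alice's vertices to its hub with capacity $U$, and puts his own edges between the hubs of each copy. At most $n$ vertices are used.

First let $U=\infty$, and minimize the energy subject to $x_s=1$ and $x_t=-1$. Exchanging the copies, together with $s$ and $t$, and then negating $x$ preserves the constraints and the energy. By convexity, some minimizer has $x_o=0$. The copies then decouple, so the minimum is $2\mathcal E^*$. By (2), the cost is $2(2\mathcal E^*)^{-1/q}$.

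For finite $U$, each vertex has potential within $\mathcal E(x)^{1/q}/U$ of its hub. Moving every vertex to the potential of its hub multiplies $\mathcal E(x)^{1/q}$ by at most $1+2\sum_ec_e/U$, where the sum is over Alice's edges. So some $U=\mathrm{poly}(n)$ gives relative error at most $\varepsilon$. Scaling and rounding all capacities to polynomially bounded integers adds a further error of at most $\varepsilon$. $\square$

**The encoding.** Let $P$ be a $d\times d$ matrix and $W$ an integer, chosen in one of two ways:

- $P$ is the identity and $W=2$;
- $P$ is a $\pm1$ Hadamard matrix and $\sqrt{2dk}\le W\le\mathrm{poly}(d)$.

Hadamard encodings were used for cut sketch lower bounds by Cheng et al. (2024). Let $\nu\in\{1,d\}$ be the number of nonzero entries in a row of $P$, and let $Q=[P,\,-P]$. Then $QQ^\top=2\nu I$.

Alice has $\lfloor n/(15d)\rfloor$ blocks of $d$ strings each, so $N=\Omega(n)$. She encodes a block $Y_1,\dots,Y_d$ as a bipartite graph on *coordinates* $v\in[d]$ and *anchors* $a\in[2d]$, with weights
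$$w_{va}=W+\sum_{i'=1}^dY_{i',v}Q_{i',a}.$$
All weights of a given block lie in $[0,2W]$ with probability $1-o(1)$. In the Hadamard case this follows from Hoeffding's inequality, since $4d^2e^{-k}=o(1)$. If it fails, Alice leaves the block edgeless. Edges of weight zero are omitted.

Let $i$ now denote Bob's index within its block. He pins anchor $a$ of that block to $Q_{i,a}$. We have
$$\sum_aw_{va}Q_{i,a}=2\nu Y_{i,v},\qquad\sum_aw_{va}Q_{i,a}^2=2\nu W,\qquad\sum_aw_{va}=2dW.$$
Therefore $v$ has total weight $\nu(W\pm Y_{i,v})$ to the class $\pm1$, and weight $2(d-\nu)W$ to the anchors pinned to $0$.

Bob makes each $T_j$ a free class and joins it to the class $\pm1$ with weight $\nu(W\pm\omega_j)$. He may also join it to the class $0$. Let $\nu\lambda$ be its total weight to that class. He pins all remaining vertices, in all blocks, to $0$. With $M=kW$, this gives

$$\mathcal E^*/\nu=2W(d+h)-\sum_{j=1}^h\Psi(S_j), \tag{8}$$

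where $\Psi(S)=\max_z\Gamma_S(z)$ and

$$\Gamma_S(z)=2M-(M+S)|1-z|^q-(M-S)|1+z|^q-\lambda|z|^q.$$

For $|S|\le k$, the function $\Gamma_S$ is concave, vanishes at $0$, and attains its maximum in $[-1,1]$.

**Lemma 4.5** (Hardness criterion). *Suppose that $\Psi(S)=\zeta\cdot(\Phi(S)+O(1/k))$ for all $|S|\le k$, where $\zeta>0$ and $\Phi$ is one of the functions in Lemma 4.3. If $\varepsilon\le c\,\zeta/(k^{3/2}W)$ for a small enough constant $c$, then the streaming algorithm uses $\Omega(nd)$ bits.*

*Proof.* The quantity (8) is at most $4Wd$, and $d=O(hk)$. So with probability $2/3-o(1)$, Bob learns $\sum_j\Phi(S_j)$ with additive error
$$O(\varepsilon Wd/\zeta+h/k)=(O(c)+o(1))\,h/\sqrt k.$$
By (7) and Lemma 4.3, the two conditional means of this sum differ by $\Omega(h/\sqrt k)$. Its conditional standard deviation is at most $k^2\sqrt h=o(h/\sqrt k)$. By Chebyshev's inequality, Bob finds $\theta$ with probability $2/3-o(1)$. Now apply Lemma 4.2. $\square$

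### 4.3 MAXIMUM FLOW

*Proof of Theorem 2.* Here $q=1$. Take the Hadamard encoding with $W=\lceil\sqrt{2dk}\rceil$ and $\lambda=0$. Then $\Gamma_S(z)=2Sz$ on $[-1,1]$, so $\Psi(S)=2|S|$. Lemma 4.5 gives $\Omega(nd)$ bits whenever $\varepsilon\le c/(k^2\sqrt d)$.

Let $d$ be the largest power of two that is at most $\min\{n/15,\ c'\varepsilon^{-2}/\log^4(1/\varepsilon)\}$, for a small constant $c'$. This proves the first claim.

For unit capacities, Alice replaces each anchor by $R=k^6$ twins. She joins $v$ to each twin of $a$ independently with probability $w_{va}/(2W)$. Bob pins all twins of $a$ to $Q_{i,a}$.

Put $\nu'=Rd/(2W)$. By Hoeffding's inequality, with probability $1-o(1)$ the number of edges from each coordinate $v$ of Bob's block to the class $\pm1$ is
$$\nu'(W\pm Y_{i,v})+O(\sqrt{Rdk})=\nu'\big(W\pm Y_{i,v}+O(k^{-2})\big).$$
Bob uses the weights $\nu'(W\pm\omega_j)$, rounded to integers. Then (8) holds with $\nu'$ in place of $\nu$ and an additive error $O(d/k^2)=O(h/k)$. The proof of Lemma 4.5 tolerates this error.

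It remains to remove Bob's capacities. Other blocks need no pinning, since without it they are disconnected from $s$ and $t$. For $q=1$, a vertex is pinned exactly by an edge whose capacity equals its degree, because moving it to the potential of its hub cannot increase the energy. So Bob's edges have total capacity $O(Rd^2)$.

He replaces each unit of capacity by a path of length two through a fresh vertex. For $\varepsilon\ge n^{-1/4}$, this takes $O(Rd^2)=O(n/\log^2(1/\varepsilon))$ vertices, which are available. Blocks now have $O(Rd)$ vertices, so $N=\Omega(n/R)$. The lower bound is $\Omega(nd/R)$, as claimed. $\square$

### 4.4 GENERAL EXPONENTS

*Proof of Theorem 3 for $1<p<2$.* Take the identity encoding, with no extra edges to the class $0$. Then $M=2k$ and $\lambda=4(k-1)(d-1)$. Since $q>2$, Taylor's theorem gives
$$\Gamma_S(z)=2qSz-\lambda|z|^q+O(kz^2)\qquad(|z|\le1).$$
A maximizer has $\Gamma_S(z)\ge0$, so $\lambda|z|^q=O(k|z|)$, and thus $|z|=O(d^{1-p})$. The same bound holds for the maximizer of $2qSz-\lambda|z|^q$. Consequently
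$$\Psi(S)=\zeta|S|^p+O(kd^{2-2p}),\qquad\zeta=(q-1)2^p\lambda^{1-p}=\Omega(d^{1-p}/k).$$
The error term is $o(\zeta/k)$. Lemma 4.5 gives $\Omega(nd)$ bits whenever $\varepsilon\le d^{1-p}/k^3$. This allows $d=\Omega(\min\{n,\ \varepsilon^{-1/(p-1)}/\mathrm{poly}\log(1/\varepsilon)\})$. $\square$

*Proof of Theorem 3 for $p\ge2$.* We show that $\Omega(nd)$ bits are needed whenever

$$\varepsilon\le\frac{\min\{p,\sqrt d\}}{k^{15}d}. \tag{9}$$

This suffices, since (9) allows $d=\Omega(\min\{n,\ D(p,\varepsilon)/\log^{30}(1/\varepsilon)\})$.

*Case 1: $p\ge k^3\sqrt d$.* Use the weighted instance of Section 4.3. For $y\in[0,2]$ we have $|y^q-y|=O(1/p)$. Hence $\Psi(S)=2|S|+O(M/p)=2|S|+O(1/k)$, and Lemma 4.5 applies under (9).

*Case 2: $k^3\le p<k^3\sqrt d$.* With $\lambda=0$, the function $\Psi$ can now be nearly quadratic, and a quadratic cannot detect parity. Bob restores a singularity using the class $0$. Take the Hadamard encoding with $W=\lceil k^6\sqrt d\rceil$ and $\lambda=2q$.

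Let $\alpha=q-1=1/(p-1)$ and $z_0=1/(\alpha M)$. Then $\alpha=O(k^{-3})$, $z_0\le k^{-4}$ and $\ln(1/z_0)=O(k)$. For $|z|\le1/2$,
$$(1\pm z)^q=1\pm qz+q\alpha z^2/2+O(\alpha|z|^3).$$
Substituting $z=z_0y$ with $|y|\le4k$ gives
$$\frac{\Gamma_S(z_0y)}{qz_0}=2Sy-y^2-2|y|\,|z_0y|^\alpha+O(z_0|y|^3)=2Sy-y^2-2|y|+O(1/k).$$
The last step uses $0\le|y|(1-|z_0y|^\alpha)\le\alpha|y|\ln(1/|z_0y|)=O(\alpha k^2)$.

This expression is negative at $y=\pm4k$. By concavity, the maximum of $\Gamma_S$ is attained with $|y|\le4k$. Therefore
$$\Psi(S)=\zeta\big((|S|-1)_+^2+O(1/k)\big),\qquad\zeta=qz_0=p/(kW).$$
Lemma 4.5 requires $\varepsilon\le cp/(k^{5/2}W^2)$, which follows from (9).

*Case 3: $p<k^3$.* Now (9) gives $\varepsilon=o(1/d)$, and the usual INDEX argument suffices (cf. Andoni et al., 2016). Alice stores $\Omega(nd)$ bits as weights in $\{1,2\}$ on disjoint copies of $K_{d,d}$. By pinning a set to $1$ and all other vertices to $0$, Bob estimates the weight of its cut.

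For an edge $uv$, the cuts of $\{u\}$, $\{v\}$ and $\{u,v\}$ are integers of size $O(d)$, so he recovers them exactly. The first two minus the third equal $2w_{uv}$. With a constant number of repetitions, this solves INDEX on $\Omega(nd)$ bits, which needs a message of $\Omega(nd)$ bits (Kremer et al., 1995). $\square$

### 4.5 OUTPUTTING A FLOW

*Proof of the lower bound in Theorem 4.* Take $n'=\lfloor n/4\rfloor$ left vertices, a sink $t$, and $\Delta=\min\{n',\lfloor m/(2n')\rfloor\}=\Theta(m/n)$ pairs of right vertices. Each left vertex $u$ is joined to one vertex of each pair, as selected by an independent uniform string $Y_u\in\{0,1\}^\Delta$. Every right vertex is joined to $t$. There are at most $m$ edges, all of capacity $1$. The demand $e_u-e_t$, for a uniform $u$, arrives last.

Splitting the flow evenly costs at most $2\Delta^{-1/q}$. By Hölder's inequality, a flow using $j$ edges at $u$ costs at least $j^{-1/q}$. So a correct output reveals at least $j_0=\lceil\Delta/(2\beta)^q\rceil$ bits of $Y_u$.

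Fix the coins of the algorithm so that the average success probability is at least $2/3$. The memory state $\Pi$ before the demand then determines, for each $u$, a guess of $j_0$ bits of $Y_u$. Against a string independent of $\Pi$, this guess would be correct with probability $2^{-j_0}$. By data processing and convexity of the binary divergence,
$$\mathbf H(\Pi)\ge\sum_u\mathbf I(Y_u;\Pi)\ge n'\,\mathrm{KL}\big(2/3\,\big\|\,2^{-j_0}\big)=\Omega(nj_0)=\Omega(n+m/\beta^q).\qquad\square$$

## A EXPANDER PRELIMINARIES

*Proof of Lemma 2.2.* Greedily choose a bipartite subgraph with at least $N/2$ edges. Any graph with more than $2n$ edges has a subgraph of minimum degree at least $3$, and hence a cycle of length at most $\ell$. Extracting such cycles one at a time gives edge-disjoint even cycles with at least $N/2-2n\ge N/4$ edges in total.

Apply the following rules to the union of these cycles until neither applies.

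1. If a vertex has positive degree less than $d$, discard all cycles through it.
2. If a component has a set $S$ with at most half its volume and $|\partial S|<\phi\,\mathrm{vol}(S)$, discard all cycles meeting $\partial S$. Such a set can be found by exhaustive search in $\tilde O(N)$ space.

The first rule discards at most $nd\ell=N/16$ edges overall. For the second rule, charge $\ell\phi\deg(u)$ to each $u\in S$. Each charge at least halves the volume of the component of $u$, so $u$ is charged at most $2\log_2n$ times. The total charge is at most $\ell\phi\cdot2N\cdot2\log_2n=N/16$.

At least $N/8$ edges remain, and every component containing an edge is a piece. $\square$

*Proof of Lemma 2.3.* This is the extrapolation argument of Matoušek (1997). Assume $\mu=0$. Let $y_u=\mathrm{sign}(z_u)|z_u|^q$ and $Z=\sum_u\deg_F(u)|z_u|^q$. Zero is a median of $y$, so integrating the conductance bound over the level sets of $y$ gives $\phi'Z\le\sum_ew_e|\Delta_ey|$. By the mean value theorem and Hölder's inequality,
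$$\sum_ew_e|\Delta_ey|\le q\sum_{e=uv}w_e|\Delta_ez|\max\{|z_u|,|z_v|\}^{q-1}\le q\,\mathcal E_F(z)^{1/q}Z^{1-1/q}.$$
Rearranging proves the lemma. $\square$

## B FOURIER ESTIMATES

*Proof of Lemma 4.2.* We adapt the argument of Gavinsky et al. (2007) and Verbin & Yu (2011). It uses the hypercontractive inequality (O'Donnell, 2014): for $f:\{\pm1\}^d\to\mathbb R$ and $\rho\in[0,1]$,
$$\sum_T\rho^{|T|}\hat f(T)^2\le\|f\|_{1+\rho}^2.$$

Let $K=d/16$. Suppose that a string has density $f$ with respect to the uniform measure. Let $\delta(f)$ be the total variation distance between its vector of parities on $T_1,\dots,T_h$ and the uniform distribution. By Cauchy–Schwarz and Parseval,
$$4\delta(f)^2\le\sum_{\emptyset\ne J\subseteq[h]}\hat f\Big(\bigcup_{j\in J}T_j\Big)^2.$$

First suppose $f\le2^K$. For $|J|=j$, the union is a uniform set of size $t=j(k-1)\le K$. With $\rho=t/K$,
$$\sum_{|T|=t}\hat f(T)^2\le\rho^{-t}4^{K\rho}=\Big(\frac d{4t}\Big)^t\le4^{-t}\binom dt\le d^{-2j}\binom dt.$$
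Averaging over the sets gives $\mathbf E\,\delta(f)^2\le\sum_{j\ge1}h^jd^{-2j}\le1/d$.

Now let $f$ be arbitrary, with $I(f)=\mathbf E[f\log_2f]$. Since $a\log_2a\ge-1$, the event $f>2^{K-1}$ has probability $\pi_f\le(I(f)+1)/(K-1)$ under $f$. If $\pi_f\le1/2$, conditioning on its complement gives a density bounded by $2^K$, at total variation distance $\pi_f$ from $f$. So in all cases
$$\mathbf E\,\delta(f)\le\frac{2(I(f)+1)}{K-1}+d^{-1/2}.$$

We may assume that the protocol is deterministic, with a $B$-bit message $\Pi$. Let $f$ be the density of $Y_i$ given $\Pi$. The average of $I(f)$ over $i$ and $\Pi$ is $\frac1N\sum_i\mathbf I(Y_i;\Pi)\le B/N$. Bob sees either the parity vector or its negation, so he succeeds with probability at most $1/2+\mathbf E\,\delta(f)$. Hence
$$\frac1{10}\le\frac{2(B/N+1)}{K-1}+d^{-1/2},$$
which gives $B=\Omega(Nd)$. $\square$

*Proof of Lemma 4.3.* A related computation appears in Li et al. (2021). For $1\le r<2$ there is $c_r>0$, with $c_1=2/\pi$, such that
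$$|S|^r=c_r\int_0^\infty(1-\cos tS)\,t^{-1-r}\,dt.$$
Let $S=\sum_a\xi_a$. Since $4$ divides $k$, we have $\mathbf E[e^{\mathrm itS}\prod_a\xi_a]=(\mathrm i\sin t)^k=\sin^kt$. So for $\Phi(S)=|S|^r$,
$$\widehat\Phi=-c_r\int_0^\infty\frac{\sin^kt}{t^{1+r}}\,dt.$$
The integrand is nonnegative, and it is $\Omega(1)$ when $|t-\pi/2|\le k^{-1/2}$. This proves the first claim.

For the second claim, $(|S|-1)_+^2=S^2-2|S|+1-\mathbf 1[S=0]$ on the integers. The terms $S^2$ and $1$ contribute nothing to $\widehat\Phi$, because $k>2$. The identity $\sum_{j\in\mathbb Z}(t+j\pi)^{-2}=\sin^{-2}t$ shows that $-2|S|$ contributes $\frac4\pi\int_0^{\pi/2}\sin^{k-2}t\,dt$. When $S=0$ the product of the signs is $1$, so the last term contributes
$$-\Pr[S=0]=-\frac2\pi\int_0^{\pi/2}\sin^kt\,dt.$$
Hence $\widehat\Phi\ge\Pr[S=0]=\Omega(k^{-1/2})$. $\square$
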